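# Minimax Regret for Kernelized Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernelized partial monitoring, a learner maximizes an unknown smooth function while observing only a linear transform of it, such as its gradient or a blurred copy. We reduce the minimax regret of every such game to an explicit design problem, up to factors logarithmic in the horizon and a covering number. We then solve this problem for Matérn kernels on the torus. The resulting classification covers all scalar translation-invariant elliptic observation operators, all such systems whose order is not a nonnegative integer, and all derivative tensors. With smoothness $\nu$ in dimension $d$, gradient feedback alone gives the regret exponent $\max\{\frac23,\frac{\nu+d-2}{2\nu+d-2}\}$. Blurred feedback has a further transition at $\nu=3$, above which a ridge of maximizers is harder than a plateau. As a consequence, two games with the same spectrum and the same observability class can have different regret exponents.

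## 1 Introduction

*Partial monitoring* models sequential decisions in which the feedback differs from the reward (Rustichini, 1999). Kirschner, Lattimore and Krause (2020) classified the linear games with finitely many actions. Up to logarithms, the minimax regret is $0$, $n^{1/2}$, $n^{2/3}$ or $n$. They also proposed a kernelized model, with global optimization from gradients alone as a leading example, and bounded its regret by the information gain. They left open the optimal rates in this model, which are the subject of this paper.

**Kernelized Partial Monitoring.** Let $\mathcal X$ be a compact metric space of actions and $\mathcal H$ a separable Hilbert space. Each action has a known feature $\phi_x\in\mathcal H$ and a known linear operator $A_x:\mathcal H\to\mathbb R^m$. We write $f(x)=\langle\phi_x,f\rangle$. In round $t$ the learner chooses $x_t$, earns the unobserved reward $f(x_t)$, and sees $a_t=A_{x_t}f+\zeta_t$ with independent standard Gaussian noise $\zeta_t$. With gaps $\Delta_f(x)=\max_y f(y)-f(x)$, the minimax regret is
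$$R_n^*=\inf_{\text{policy}}\ \sup_{\|f\|\le1}\ \mathbb E\sum_{t=1}^n\Delta_f(x_t).$$

**Matérn Games.** Let $\mathcal X=\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\psi_\xi(x)=\exp(2\pi i\langle\xi,x\rangle)$. For $\nu>0$, let $\mathcal H$ be the space of real functions with finite norm
$$\|f\|^2=c_0\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^{\nu+d/2}|\hat f(\xi)|^2 .$$
Up to an equivalent norm, this is the reproducing kernel Hilbert space of the periodized Matérn kernel. The feedback is
$$A_xf=Pf(x)=\sum_{\xi\in\mathbb Z^d}p(\xi)\hat f(\xi)\psi_\xi(x),$$
where the *symbol* $p:\mathbb R^d\to\mathbb C^m$ is smooth away from $0$ and satisfies $p(-\xi)=\overline{p(\xi)}$.

We call $P$ *elliptic of order* $k\in\mathbb R$ if there are smooth $p_0,p_1,\dots$ on $\mathbb R^d\setminus\{0\}$ such that $p_j$ is positively homogeneous of degree $k-j$, $p_0$ has no zero, and
$$\Big|\partial^\alpha\Big(p-\sum_{j<J}p_j\Big)(\xi)\Big|\le C_{\alpha,J}|\xi|^{k-J-|\alpha|}\qquad\text{for all }|\xi|\ge1,\ J\ge0\text{ and }\alpha. \tag{1}$$
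Examples are bandit feedback ($k=0$), the gradient ($k=1$), the Hessian and the Laplacian ($k=2$), and the blur $p(\xi)=(1+|\xi|^2)^{-\beta/2}$ ($k=-\beta$). We call $P$ *identifiable* if $p$ has no zero on $\mathbb Z^d\setminus\{0\}$.

**Our Contributions.** The main result is a classification of Matérn games (Theorem 10). Suppose $P$ is elliptic and identifiable. If $k\notin\{0,1,2,\dots\}$, or if $m=1$ and $p_0$ is not constant, then
$$R_n^*=\tilde\Theta\Big(n^{\frac{2\nu+D}{3\nu+D}}\Big),\qquad D=\big(d-2k-\min\{\nu,3\}\big)_+ .$$
For the derivative tensor $P=\nabla^k$ with $k\ge1$, the same formula holds with $D=(d-2k-\nu)_+$. We also determine the rate for every remaining scalar operator.

The difficulty is that the price of an observation depends on the unknown function, whose near-maximizers can form a complicated set. We control this price with an inequality for nonnegative functions near their minima (Lemma 4) and a multiscale network of semialgebraic paths (Theorem 6). One policy attains all the rates, and its guarantee is nearly optimal in every kernelized game (Theorem 1).

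**Related work.** Finite games were classified by Bartók et al. (2014). For linear games, see Kirschner et al. (2020, 2023) and, against an adversary, Di Gennaro et al. (2025). For globally observable kernelized games, Kirschner et al. (2020) prove the bound $\tilde O(\alpha^{1/3}(n\gamma_n)^{2/3})$, where $\alpha$ is an alignment constant and $\gamma_n$ the information gain. For gradient feedback this guarantees sublinear regret only when $d<2\nu-2$. For a blur, $\alpha$ is infinite.

With bandit feedback, the Matérn rate $n^{(\nu+d)/(2\nu+d)}$ is known (Valko et al., 2013; Scarlett et al., 2017; Vakili et al., 2021). Wu et al. (2017) and Shekhar and Javidi (2021) use gradients together with function values. Paquier et al. (2026) study minimax rates for minimizing a derivative of an observed function. They charge the loss at an estimate that may differ from the query, so observations have no location-dependent price.

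The information ratio and the decision-estimation coefficient characterize regret abstractly for convex model classes (Foster et al., 2021, 2022; Lattimore, 2022; Chen et al., 2024). Theorem 1 is an explicit counterpart of these results, built from known ideas. These are elimination by optimal design (Fiez et al., 2019), gap-weighted designs (Wagenmaker et al., 2021), robust kernel estimation (Camilleri et al., 2021), and the modulus of continuity (Donoho, 1994). Dyadic inversion is standard in inverse problems (Donoho, 1995). Studying a smooth function through sublevel sets of its Taylor polynomials is Yomdin's method (Yomdin and Comte, 2004).

**Notation.** We write $|\cdot|$ for the Euclidean norm of vectors and tensors and for the distance to $0$ on the torus. The standard basis is $e_1,\dots,e_d$, the dot product on $\mathbb C^m$ is bilinear, and $\mathbb N_0=\{0,1,\dots\}$. Functions on the torus are also viewed as periodic functions on $\mathbb R^d$. The set of $\varepsilon$-optimal actions is $\mathcal P_\varepsilon(f)=\{\Delta_f\le\varepsilon\}$. Constants $c,C>0$ may change between lines and depend only on the game. The symbols $\tilde O,\tilde\Theta$ hide such constants and powers of $\log n$.

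**Assumptions.** The maps $x\mapsto\phi_x$ and $x\mapsto A_x$ are continuous, $\|\phi_x-\phi_y\|\le1$, and $\|A_x\|\le1$. For Matérn games we assume $k<\nu$, which is needed for $A_x$ to be bounded, and take $c_0$ large enough.

This normalization does not affect rates. Enlarging the parameter ball by a factor $B\ge1$ multiplies $R_n^*$ by at most $B$, because the learner can divide its observations by $B$ and add independent noise to restore unit variance.

## 2 Elimination for Kernelized Partial Monitoring

A *design* is a finite Borel measure $\mu$ on $\mathcal X$. Define
$$V_\mu=I+\int A_z^*A_z\,d\mu(z),\qquad \|v\|_\mu^2=\langle v,V_\mu v\rangle=\|v\|^2+\int|A_zv|^2d\mu(z).$$
The uncertainty that $\mu$ leaves about reward differences in $S\subset\mathcal X$ is
$$w(S,\mu)=\sup\{v(x)-v(y):x,y\in S,\ \|v\|_\mu\le1\}=\sup_{x,y\in S}\|\phi_x-\phi_y\|_{V_\mu^{-1}}.$$
The cost of comparing the $\varepsilon$-optimal actions is
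$$\Gamma(f,\varepsilon)=\inf\Big\{\int(\Delta_f+\varepsilon)\,d\mu:\ w(\mathcal P_\varepsilon(f),\mu)\le\varepsilon/32\Big\},\qquad\inf\emptyset=\infty. \tag{2}$$

The policy solves an estimated version of (2) in each phase. Fix $n\ge4$. Choose a set $S_0$ of $N$ actions and a measurable map $z\mapsto\bar z\in S_0$ with $\|\phi_z-\phi_{\bar z}\|\le1/n$. Let $\varepsilon_j=2^{-j}$, and let $b$ be the least odd integer with $b\ge16\log(nN)$. Until the horizon is reached, phase $j=0,1,\dots$ proceeds as follows.

1. Set $\hat\Delta_j(z)=\varepsilon_i$, where $i\le j$ is the largest index with $\bar z\in S_i$. Let $G_j$ be the infimum of $\int\hat\Delta_j\,d\mu$ subject to $w(S_j,\mu)\le\varepsilon_j/32$.
2. If $\varepsilon_j<4/n$ or $G_j>n\varepsilon_j$, commit to an action in $S_j$. Otherwise choose a feasible $\mu_j$ with $\int\hat\Delta_j\,d\mu_j\le2G_j$. When $G_j=0$, the zero design is feasible.
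3. Play $b$ independent blocks. Each contains a Poisson number of actions, with mean $8\mu_j(\mathcal X)$, drawn independently from the normalized $\mu_j$.
4. For $x,y\in S_j$, put $u=V_{\mu_j}^{-1}(\phi_x-\phi_y)$. Let $D_j(x,y)$ be the median over blocks of $\frac18\sum_{t\in\text{block}}\langle A_{x_t}u,a_t\rangle$.
5. Set $S_{j+1}=\{x\in S_j:\max_{y\in S_j}D_j(y,x)\le\varepsilon_j/8\}$. If this set is empty, commit to any action.

### 2.1 A General Regret Bound

**Theorem 1.** *Let $M_n=\sup\min\{n\varepsilon,\Gamma(f,\varepsilon)\}$, with the supremum over $\|f\|\le1$ and $0<\varepsilon\le1$. There are universal constants $c,C>0$ such that in every game*
$$cM_n\le R_n^*\le5+C\log(n)\log(nN)\,M_n .$$
*The policy above attains the upper bound.*

Neither the dimension of $\mathcal H$ nor an alignment constant appears in the gap between the two bounds. The lower bound is proved in Appendix B.1.

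*Proof of the upper bound.* Write $\Delta=\Delta_f$. Since gaps are nonnegative, we may let all phases run to completion, even beyond round $n$.

Condition on the history before phase $j$ and put $\delta=\varepsilon_j/32$. Feasibility gives $\|u\|_{\mu_j}\le\delta$. A block statistic $Y$ is compound Poisson, with
$$\mathbb EY=\langle u,(V_{\mu_j}-I)f\rangle=f(x)-f(y)-\langle u,f\rangle,$$
$$\operatorname{Var}Y=\frac18\int\big(\langle A_zu,A_zf\rangle^2+|A_zu|^2\big)d\mu_j\le\frac{\delta^2}4 .$$
By Chebyshev's inequality, $Y$ is within $2\delta$ of $f(x)-f(y)$ with probability at least $3/4$. By Hoeffding's inequality, the median misses this accuracy with probability at most $e^{-b/8}\le(nN)^{-2}$. Hence all estimates in all phases are accurate to $\varepsilon_j/16$, except on an event of probability at most $1/n$. That event contributes at most $1$ to the regret.

Suppose all estimates before phase $j$ are accurate. Then the best action of $S_0$ has not been removed. An action surviving phase $i<j$ has gap at most $3\varepsilon_i/16+1/n\le\varepsilon_{i+1}$. An action removed in that phase has gap greater than $\varepsilon_i/16$. Thus $S_j\subset\mathcal P_{\varepsilon_j}(f)$, and if $\varepsilon_j\ge4/n$,
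$$\hat\Delta_j/16\le\Delta+\varepsilon_j\le3\hat\Delta_j,\qquad\text{so}\qquad G_j\le16\,\Gamma(f,\varepsilon_j).$$

If the phase is played, its conditional expected regret is $8b\int\Delta\,d\mu_j\le48bG_j\le768bM_n$. Committing because $G_j>n\varepsilon_j$ costs at most $n\varepsilon_j\le16M_n$. Committing because $\varepsilon_j<4/n$ costs at most $4$. At most $\log_2n$ phases are played. ∎

For the rest of this section we consider Matérn games. Here $N$ can be taken polynomial in $n$ (Appendix A.1). Fix $\|f\|\le1$ and $0<\delta\le\varepsilon\le1$, and write
$$S=\mathcal P_\varepsilon(f),\quad\Delta=\Delta_f,\quad h=\delta^{1/\nu},\quad r_i=2^{-i},\quad\sigma=\min\{\nu,3\}.$$
The symbol $\lesssim$ hides a factor $C\log^C(e/\delta)$. To prove $R_n^*=\tilde O(n^{(2+\kappa)/(3+\kappa)})$ for some $\kappa>-1$, it suffices to construct a design with
$$w(S,\mu)\lesssim\delta,\qquad\int(\Delta+\varepsilon)\,d\mu\lesssim\frac\varepsilon\delta\,\delta^{-2-\kappa}. \tag{3}$$
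Indeed, $\delta=c\varepsilon/\log^C(e/\varepsilon)$ makes this design feasible in (2). Then $\Gamma(f,\varepsilon)$ is at most $\varepsilon^{-2-\kappa}$ up to logarithms, and Theorem 1 applies.

### 2.2 Regret Bound for Elliptic Feedback

**Theorem 2.** *If $P$ is elliptic of order $k$ and identifiable, then $R_n^*=\tilde O(n^{(2+\kappa)/(3+\kappa)})$ with $\kappa=(d-2k-\sigma)_+/\nu$.*

We invert $P$ one scale at a time. At scale $r$ this requires observations within distance about $r$ of $S$, so we must bound the total price of that neighborhood. We first record a Sobolev estimate, proved in Appendix A.1.

**Lemma 3.** *There is $L=C\log(e/\delta)\ge1$ with the following property. Let $\|v\|\le1$, $s\in\{\sigma,\nu\}$ and $j=\lceil s\rceil-1$. Then $v\in C^j$, $|\nabla^jv|\le C$, and*
$$|\nabla^jv(x)-\nabla^jv(y)|\le Lr^{s-j}\qquad\text{whenever }r\ge h\text{ and }|x-y|\le r .$$
*On each cube of side $r\ge h$, there is a polynomial $T$ of degree less than $\nu$ with $|\nabla^i(v-T)|\lesssim r^{\nu-i}$ for all integers $0\le i<\nu$.*

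At distance $r$ from $S$ the gap can be of order $r^2$, however smooth $f$ is. The next lemma shows that this happens only on a thin set.

**Lemma 4.** *For every $r\ge h$,*
$$\int_{\operatorname{dist}(z,S)\le r}(\Delta(z)+\varepsilon)\,dz\lesssim\varepsilon+r^\sigma .$$

*Proof.* We may assume $r\le1$. If $x\in S$ and $|z-x|\le r$, then $\Delta\ge0$ gives
$$\Delta(z)+\Delta(2x-z)-2\Delta(x)\ge\Delta(z)-2\varepsilon. \tag{4}$$
For $\sigma\le2$ the left side is $\lesssim r^\sigma$ by Lemma 3, and the claim follows.

Let $2<\sigma\le3$. For $\lambda\ge\lambda_0:=4\varepsilon+12Lr^\sigma$, define
$$E_\lambda=\{z:\operatorname{dist}(z,S)\le r,\ \lambda<\Delta(z)\le2\lambda\},$$
and define $\rho$ by $L(3\rho)^{\sigma-2}=\lambda/(4r^2)$. The choice of $\lambda_0$ ensures $\rho\ge r$.

Take $z\in E_\lambda$. By (4), there are a unit vector $u$ and a point $z'$ within distance $2r$ of $z$ such that $\partial_u^2\Delta(z')\ge\lambda/(2r^2)$. Since the Hessian is bounded, $\rho\le C$. By Lemma 3,
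$$\partial_u^2\Delta\ge\lambda/(4r^2)\qquad\text{on }B(z,\rho)\subset B(z',3\rho).$$

Suppose two points on a chord of $B(z,\rho)$ parallel to $u$ are at distance $t$ and both have $\Delta\le2\lambda$. By strong convexity, their midpoint satisfies
$$0\le\Delta\le2\lambda-\frac{\lambda t^2}{32r^2},$$
so $t\le8r$. Hence $\operatorname{vol}(E_\lambda\cap B(z,\rho))\le Cr\rho^{d-1}$.

At most $C\rho^{-d}$ such balls cover $E_\lambda$. Therefore $\operatorname{vol}(E_\lambda)\le Cr/\rho$, and
$$\int_{E_\lambda}\Delta\le C\lambda r/\rho\le CLr^3\rho^{\sigma-3}\le CLr^\sigma .$$
Sum over the $O(\log(e/\varepsilon))$ values $\lambda=2^l\lambda_0\le1$. The points with $\Delta\le\lambda_0$ contribute at most $\lambda_0$. ∎

For $q:\mathbb Z^d\to\mathbb C^m$, write $q(D)g=\sum_\xi q(\xi)\cdot\hat g(\xi)\,\psi_\xi$. The parameter $\ell$ in the next lemma is needed only in Section 2.4.

**Lemma 5.** *Let $\ell\ge0$. Suppose that for large $|\xi|$, $q$ agrees with a smooth function satisfying $|\partial^\alpha q|\le C_\alpha|\xi|^{-k-\ell-|\alpha|}$ for all $\alpha$. Then there is a design with*
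$$\sup_{\|v\|_\mu\le1}\max_{x\in S}|q(D)Pv(x)|\lesssim\delta,\qquad\int(\Delta+\varepsilon)\,d\mu\lesssim\frac\varepsilon\delta\,\delta^{-2-\frac{(d-2k-2\ell-\sigma)_+}{\nu+\ell}} .$$

*Proof.* Let $\chi$ be smooth, equal to $1$ on $|\xi|\le1$, and zero on $|\xi|\ge2$. Put $\chi_0=\chi$ and $\chi_i(\xi)=\chi(r_i\xi)-\chi(2r_i\xi)$ for $i\ge1$. The kernels $K_i=\sum_\xi\chi_i(\xi)q(\xi)\psi_\xi$ satisfy
$$|K_i(z)|\le Cr_i^{k+\ell-d}(1+|z|/r_i)^{-d-3}. \tag{5}$$
For large $i$ this follows by Poisson summation, because the functions $\eta\mapsto r_i^{-k-\ell}(\chi_iq)(\eta/r_i)$ have a common compact support and uniformly bounded derivatives of each order. For the finitely many other $i$ it is immediate.

Let $I$ be the largest index with $r_I\ge\delta^{1/(\nu+\ell)}$, so that $r_I\ge h$. For $\|v\|\le1$, Cauchy–Schwarz gives
$$\Big|q(D)Pv-\sum_{i\le I}K_i*Pv\Big|\le C\Big(\sum_{|\xi|>1/r_I}|\xi|^{-2\ell-2\nu-d}\Big)^{1/2}\le C\delta .$$

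Take $\mu=\sum_{i\le I}\mu_i$, where $\mu_i$ has density
$$g_i(z)=\delta^{-2}r_i^{2k+2\ell-d}\big(1+\operatorname{dist}(z,S)/r_i\big)^{-4}.$$
If $x\in S$, then $\operatorname{dist}(z,S)\le|x-z|$. For $\|v\|_\mu\le1$, (5) therefore yields
$$|K_i*Pv(x)|^2\le\int\frac{|K_i(x-z)|^2}{g_i(z)}dz\int|Pv|^2d\mu_i\le C\delta^2 .$$
Since $I+1\lesssim1$, this proves the first claim.

For the second, apply Lemma 4 at the radii $2^lr_i$:
$$\int(\Delta+\varepsilon)\,d\mu_i\lesssim\delta^{-2}r_i^{2k+2\ell-d}\sum_{l\ge0}2^{-4l}\big(\varepsilon+2^{l\sigma}r_i^\sigma\big)\lesssim\frac\varepsilon\delta\,\delta^{-2}r_i^{\sigma+2k+2\ell-d}.$$
The last step uses $\sigma\le3$ and $\delta\le r_i^\sigma$. Summing over $i\le I$ completes the proof. ∎

*Proof of Theorem 2.* Set $q(0)=0$ and $q=\bar p/|p|^2$ elsewhere. By ellipticity, Lemma 5 applies with $\ell=0$. Since $q(D)Pv=v-\hat v(0)$, its design satisfies (3). ∎

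### 2.3 Regret Bound for Derivative Feedback

Derivatives can be integrated along curves. The learner can then avoid paying for a full neighborhood of $S$, and the saturation at $\nu=3$ disappears.

**Theorem 6.** *If $P=\nabla^k$ for an integer $1\le k<\nu$, then $R_n^*=\tilde O(n^{(2+\kappa)/(3+\kappa)})$ with $\kappa=(d-2k-\nu)_+/\nu$.*

A straight segment between nearby points of $S$ may cross a region with large gaps. We obtain cheaper paths from the following published result.

**Lemma 7** (Yomdin and Comte, 2004, Chapter 4). *For all $d$ and $J$ there is a constant $C$ with the following property. Let $T$ be a polynomial on $\mathbb R^d$ of degree at most $J$, and $Q$ a closed cube of side $r$. Then $\{z\in Q:T(z)\le0\}$ has at most $C$ connected components. Any two points of one component are joined within it by a path of length at most $Cr$.*

At the finest scale we use the next lemma, proved in Appendix A.2.

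**Lemma 8.** *Let $Z$ be a nonempty compact subset of a cube of side $2h$, and let $0\le i<\nu$ be an integer. There is a set $Z'\subset Z$ of at most $C$ points such that, for all $\|v\|\le1$,*
$$\max_Z|\nabla^iv|\lesssim\max_{Z'}|\nabla^iv|+h^{\nu-i}.$$

*Proof of Theorem 6.* Identify the torus with $[0,1)^d$. Let $I$ be the largest index with $r_I\ge h$.

*The paths.* Let $Q$ be a half-open dyadic cube of side $r_i$, with $0\le i\le I$. Lemma 3 gives a polynomial $T_Q$ with $|\Delta-T_Q|\le\tau_i\lesssim r_i^\nu$ on $\bar Q$. The set
$$Z_Q=\{z\in\bar Q:T_Q(z)\le\varepsilon+\tau_i\}$$
contains $S\cap Q$, and $\Delta\lesssim\varepsilon+r_i^\nu$ on it. In each component of $Z_Q$ that meets $S\cap Q$, fix a representative belonging to $S\cap Q$. For $x\in S\cap Q$, let $\pi_i(x)$ be the representative of its component. By Lemma 7 there are at most $Cr_i^{-d}$ representatives at level $i$.

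For $0\le i<I$, join each representative $y$ of level $i+1$ to $\pi_i(y)$ by a path of length at most $Cr_i$ in the corresponding $Z_Q$. These are the paths of level $i$. The paths of level $-1$ are the segments from the representatives of level $0$ to the origin, together with the $d$ coordinate circles through the origin.

*The design.* On each path of level $i$, place $\delta^{-2}r_i^{2k-1}$ times arc length. For each nonempty $Z_Q$ of level $I$, place mass $\delta^{-2}h^{2k}$ on each point supplied by Lemma 8 for derivatives of order $k$. The resulting design satisfies
$$\int(\Delta+\varepsilon)\,d\mu\lesssim\delta^{-2}\sum_{i=-1}^Ir_i^{2k-d}(\varepsilon+r_i^\nu)\lesssim\frac\varepsilon\delta\,\delta^{-2}\max\{1,h^{\nu+2k-d}\}.$$
This is the cost bound in (3).

*Accuracy.* Let $\|v\|_\mu\le1$. By Cauchy–Schwarz, every path $\gamma$ of level $i<I$ satisfies
$$\int_\gamma|\nabla^kv|\lesssim\delta r_i^{1-k}. \tag{6}$$
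Lemma 8 gives $|\nabla^kv|\lesssim\delta h^{-k}$ on each $Z_Q$ of level $I$. Thus (6) also holds with $i=I$ for every path of length at most $Cr_I$ in such a set.

Fix $x\in S$. Set $x_{I+1}=x$, then $x_i=\pi_i(x_{i+1})$ for $i=I,\dots,0$, and finally $x_{-1}=0$. For $i\ge0$, the points $x$, $x_i$ and $x_{i+1}$ lie in the same cube of level $i$. Hence, for every $i\ge-1$, the points $x_{i+1}$ and $x_i$ are joined by a path that satisfies (6) and stays within distance $Cr_i$ of $x$.

Let $F(z)$ be the Taylor polynomial of $v$ at $z$ of order $k-1$, evaluated at $x$. When $F$ is differentiated, all terms except the last cancel. This gives
$$F(x)=v(x),\qquad|\nabla F(z)|\le C|x-z|^{k-1}|\nabla^kv(z)| .$$
By (6), $|F(x_{i+1})-F(x_i)|\lesssim\delta$ for every $i$. Summing, $|v(x)-F(0)|\lesssim\delta$.

It remains to compare $F(0)$ with $v(0)$. For $k=1$ they are equal. Otherwise take $1\le|\alpha|<k$ and a coordinate $l$ with $\alpha_l\ge1$. The periodic function $g(t)=\partial^\alpha v(te_l)$ and its derivatives have mean zero. Therefore
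$$|g(0)|\le\int_0^1|g^{(k-|\alpha|)}|\lesssim\delta,$$
by (6) on the coordinate circle. We conclude that $|v(x)-v(0)|\lesssim\delta$ for every $x\in S$, which proves (3). ∎

### 2.4 Perturbations of Bandit Feedback

Now suppose that $m=1$ and $p_0$ is constant, so $k=0$. Let $\ell$ be the least $j\ge1$ with $p_j\not\equiv0$. If there is no such index, set $\ell=d$.

**Theorem 9.** *If such a $P$ is identifiable, then $R_n^*=\tilde O(n^{(2+\kappa)/(3+\kappa)})$ with*
$$\kappa=\max\Big\{0,\frac{d-\nu}\nu,\frac{d-2\ell-3}{\nu+\ell}\Big\}.$$
*If $p=p_0$ on $\mathbb Z^d\setminus\{0\}$, one can take $\kappa=(d-\nu)/\nu$.*

*Proof.* Set $q(0)=0$ and $q=1/p-1/p_0$ elsewhere. Then $v-Pv/p_0-q(D)Pv$ is a constant function. It suffices to control the last two terms on $S$.

Since $\|Pv\|\le C\|v\|$, Lemma 8 applies to $Pv$ with $i=0$. Cover the torus by $O(h^{-d})$ closed cubes of side $2h$. In each, put mass $\delta^{-2}$ on the points selected from its intersection with $S$. This gives $\max_S|Pv|\lesssim\delta$ at cost $O(\varepsilon\delta^{-2}h^{-d})$. When $q=0$, we obtain (3) with $\kappa=(d-\nu)/\nu$.

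Otherwise add the design of Lemma 5, whose exponent is $(d-2\ell-\sigma)_+/(\nu+\ell)$. If $\sigma=3$, this is bounded by the stated $\kappa$. If $\sigma=\nu$, it is at most $(d-\nu)_+/\nu$. ∎

## 3 Classification of Matérn Games

**Theorem 10.** *Let $P$ be elliptic of order $k<\nu$. If $P$ is not identifiable, then $R_n^*=\Theta(n)$. If it is identifiable, then in each of the following cases*
$$R_n^*=\tilde\Theta\Big(n^{\frac{2+\kappa}{3+\kappa}}\Big),$$
*and the lower bound holds without logarithmic factors.*

| Case | Feedback | $\kappa$ |
|---|---|---|
| (a) | $k\notin\mathbb N_0$, or $m=1$ and $p_0$ is not constant | $(d-2k-\min\{\nu,3\})_+/\nu$ |
| (b) | $P=\nabla^k$ with $k\ge1$ | $(d-2k-\nu)_+/\nu$ |
| (c) | $m=1$, $p_0$ is constant, and $p=p_0$ on $\mathbb Z^d\setminus\{0\}$ | $(d-\nu)/\nu$ |
| (d) | all other games with $m=1$, with $\ell$ as in Section 2.4 | $\max\{0,\frac{d-\nu}\nu,\frac{d-2\ell-3}{\nu+\ell}\}$ |

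Case (c) recovers the known bandit rate. Three kinds of instances explain the other exponents. A perturbation of height $\varepsilon$ can have width $h=\varepsilon^{1/\nu}$, and detecting it at one location takes about $h^{2k}/\varepsilon^2$ observations.

- **Two peaks.** Comparing two separated maxima requires observations with constant gap. The cost is $\varepsilon^{-2}$, as in a hard finite game.
- **Plateau.** There are $h^{-d}$ locations to examine, at price $\varepsilon=h^\nu$ per observation. The cost is $\varepsilon^{-2}h^{\nu+2k-d}$.
- **Ridge.** The maximizers form a hypersurface with $h^{1-d}$ locations. In case (a), the perturbation can be hidden from observations on this surface. The learner must step off it, at price $h^2$. The cost is $\varepsilon^{-2}h^{3+2k-d}$.

The threshold $3$ is thus the codimension of a ridge plus the order at which a smooth function falls away from it.

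*Proof.* The upper bounds are Theorems 2, 6 and 9. If $p(\xi)=0$ for a lattice point $\xi\neq0$, then Lemma 11 applies with $f=0$, $v=c\operatorname{Re}\psi_\xi$, a fixed $\varepsilon$ and arbitrarily large $G$. Theorem 1 then gives linear regret.

In the other cases, Lemmas 12–14 provide, for every small $\varepsilon$, a function $f$ with $\Gamma(f,\varepsilon)\ge c\varepsilon^{-2-\kappa}$. Apply Theorem 1 with $\varepsilon=n^{-1/(3+\kappa)}$. ∎

## 4 Applications and Extensions

**Global Optimization from Gradients.** For $P=\nabla$ and $\nu>1$,
$$R_n^*=\tilde\Theta\Big(n^{\max\{\frac23,\frac{\nu+d-2}{2\nu+d-2}\}}\Big).$$
The exponent does not depend on the dimension as long as $d\le\nu+2$.

The result also holds on the cube $[0,\frac12]^d$, whose Matérn space consists of restrictions of functions in $\mathcal H$. For the upper bound, use its dyadic subcubes in Theorem 6. The coordinate circles are unnecessary when $k=1$. For the lower bound, both peaks in Lemma 13 lie in this cube. In Lemma 12, restrict the random shift to the cube, which costs a factor $2^d$. That test function has $L^2$ norm $o(h^\nu)$, so it still oscillates by $ch^\nu$ on the cube.

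**Blurred Measurements.** Case (a) covers every identifiable elliptic blur of order $-\beta<0$, with any number of channels. Ridges are strictly harder than both other kinds of instances when $\nu>3$ and $d+2\beta>3$. This occurs already in dimension one. For $d=2$, $\beta=2$ and $\nu=6$, the regret is $\tilde\Theta(n^{5/7})$, while plateaus and isolated peaks as above give only $n^{2/3}$.

**Information Gain.** The symbols $2\pi i\xi$ and $2\pi|\xi|$ have the same modulus. Uniform designs therefore have identical covariance operators, and identical information gain, in the two games. Both games have a finite global alignment constant by (5). Neither is locally observable, by the proof of Lemma 13.

Nevertheless, their exponents differ whenever $\nu>3$ and $d\ge6$. For $\nu=4$ and $d=6$ they are $2/3$ and $9/13$. The spectrum and the observability class together do not determine the regret.

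**Invasive Measurements.** Suppose each round either collects $f(x)$ without feedback, or observes $Pf(x)$ with zero reward. If $P$ is elliptic and $p$ has no zero on $\mathbb Z^d$, the rate is given by $\kappa=(d-2k)_+/\nu$.

For the upper bound, use $q=\bar p/|p|^2$ at all frequencies and omit the distance weight in the proof of Lemma 5. This controls $v$ on the whole torus with total mass $\lesssim\delta^{-2}\max\{1,h^{2k-d}\}$.

For the lower bound, let $f$ be a positive constant and scale the test function of Lemma 12 to height $\varepsilon\le ch^\nu$. Every measurement has constant gap, so Lemma 11 gives $\Gamma\ge c\varepsilon^{-2}h^{2k-d}$. Take $h$ fixed or of order $\varepsilon^{1/\nu}$.

## 5 Discussion

In a finite game, the regret exponent depends on whether tied actions can be compared without playing suboptimal ones. In a kernelized game it also depends on the geometry of the set on which the tie occurs. For the operators in Theorem 10, isolated peaks, plateaus and ridges account for the worst case.

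The classification does not cover all systems with several channels and nonnegative integer order. For these, Theorem 2 and Lemma 12 give bounds that match when $\nu\le3$ and $d\ge\nu+2k$. In general we do not know the exponent, and ridges of higher codimension may matter. We also have not determined the logarithmic factors, or whether information directed sampling attains these rates.

## Appendix A. Additional Proofs

### A.1 Proof of Lemma 3

Let $0<s\le\nu$ and $j=\lceil s\rceil-1$, so that $0<s-j\le1$. By Cauchy–Schwarz, the Fourier series of $\nabla^jv$ converges absolutely, with sum at most $C$. For $|x-y|\le r$, the same inequality gives
$$|\nabla^jv(x)-\nabla^jv(y)|^2\le C\sum_{\xi\ne0}\min\{1,r^2|\xi|^2\}|\xi|^{-2(s-j)-d}\le Cr^{2(s-j)}\log(e+1/r).$$
The last step splits the sum at $|\xi|=1/r$. For $r\ge h$ this proves the first claim. The second is Taylor's theorem with $s=\nu$.

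Taking $s=\min\{\nu,1\}$ shows that $x\mapsto\phi_x$ is Hölder continuous. A grid of size polynomial in $n$ therefore serves as $S_0$. ∎

### A.2 Proof of Lemma 8

Consider the functionals $T\mapsto\partial^\alpha T(z)$, for $z\in Z$ and $|\alpha|=i$, on polynomials of degree less than $\nu$. They form a compact subset of a space of bounded dimension. Choose from them a basis of their span with maximal absolute determinant. By Cramer's rule, every functional in the set is a combination of this basis with coefficients in $[-1,1]$.

Let $Z'$ contain the points used by the basis. Then $\max_Z|\nabla^iT|\le C\max_{Z'}|\nabla^iT|$ for all such $T$. Apply this to the polynomial from Lemma 3. ∎

## Appendix B. Lower Bounds

### B.1 The Lower Bound in Theorem 1

Take any policy with regret at most $R$ on the ball of radius $97$. Fix $\|f\|\le1$ and $\varepsilon\in(0,1]$. We show $\min\{n\varepsilon,\Gamma(f,\varepsilon)\}\le CR$. This suffices by the scaling argument in Section 1. We may assume $R<n\varepsilon/4$ and $\Gamma(f,\varepsilon)>0$.

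Suppose that $\|v\|\le1$ and $v(x)-v(y)>\varepsilon/32$ for some $x,y\in\mathcal P_\varepsilon(f)$. Then $f_\pm=f\pm96v$ have norm at most $97$, and for every $z$,
$$\Delta_{f_+}(z)+\Delta_{f_-}(z)\ge f_+(x)+f_-(y)-2f(z)\ge\varepsilon. \tag{7}$$
Since the zero design is infeasible, such a $v$ exists. The first action has the same law under $f_+$ and $f_-$, so $\varepsilon\le2R$.

Let $T=\lfloor4R/\varepsilon\rfloor+1\le n$. Let $\mu$ be the expected occupation measure of the first $T$ actions under $f$. We claim that $192^2\mu$ is feasible in (2).

Otherwise there is a $v$ as above with $\int|A_zv|^2d\mu\le192^{-2}$. By the chain rule, the laws of the first $T$ rounds satisfy
$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f_\pm})=\frac{96^2}2\int|A_zv|^2d\mu\le\frac18 .$$
Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_{f_+},\mathbb P_{f_-})\le1/2$. Sum (7) over the first $T$ actions and integrate against the minimum of the two laws. This yields $2R\ge T\varepsilon/2>2R$, a contradiction.

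Consequently $\Gamma(f,\varepsilon)\le192^2(R+T\varepsilon)\le7\cdot192^2R$. ∎

To bound $\Gamma$ from below we use random test functions.

**Lemma 11.** *Let $v$ be a random element of $\mathcal H$. Suppose that almost surely $\|v\|\le1$ and $\max_{x,y\in\mathcal P_0(f)}(v(x)-v(y))\ge\varepsilon$. If $\mathbb E|A_zv|^2\le(\Delta_f(z)+\varepsilon)/G$ for all $z$, then $\Gamma(f,\varepsilon)\ge G$.*

*Proof.* A feasible $\mu$ has $\|v\|_\mu\ge32$ almost surely, and hence $\int|A_zv|^2d\mu\ge1$. Take expectations. ∎

Below, $P$ is elliptic and identifiable, and $h$ is a small free parameter. Each lemma asserts that for every sufficiently small $\varepsilon$, some $f$ in the unit ball satisfies the stated bound. We extend $P$ complex-linearly. It commutes with taking real and imaginary parts.

### B.2 Plateaus

**Lemma 12.** *For every $P$, we have $\Gamma(f,\varepsilon)\ge c\varepsilon^{-2-(d-2k-\nu)/\nu}$.*

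*Proof.* This is a Fourier version of the usual hidden-bump construction (Scarlett et al., 2017). Take $f=0$, and let $v$ be a uniformly random translate of
$$ch^{\nu+d}\sum_{1/h\le|\xi|\le2/h}\psi_\xi .$$
For small $c$ its norm is at most $1$. It has mean zero and maximum at least $\varepsilon:=c'h^\nu$. By Parseval's identity, $\mathbb E|Pv(z)|^2\le Ch^{2\nu+d-2k}$. Apply Lemma 11 with $G=c\varepsilon h^{2k-d-2\nu}$. ∎

### B.3 Two Peaks

We use two elementary facts here and in Appendix B.4.

**(F1)** For any family of vectors $(w_t)$ in $\mathbb C^M$, either some $u$ satisfies $u\cdot w_t=1$ for all $t$, or there are finitely many coefficients with $\sum\beta_tw_t=0$ and $\sum\beta_t=1$. Indeed, if no such coefficients exist, $\sum\beta_tw_t\mapsto\sum\beta_t$ is a well-defined linear functional.

**(F2)** If $k\notin\mathbb N_0$, a function with an asymptotic expansion in the powers $t^k,t^{k-1},\dots$ tends in modulus to $0$ or $\infty$ as $t\to\infty$. This holds because the power $t^0$ does not occur.

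**Lemma 13.** *In cases (a), (b) and (d), we have $\Gamma(f,\varepsilon)\ge c\varepsilon^{-2}$.*

*Proof.* We first find a point $y$, a finite set of frequencies on which $\psi_\xi(y)$ has a common value different from $1$, and coefficients with
$$\sum_\xi\beta_\xi p(\xi)=0,\qquad\sum_\xi\beta_\xi\ne0 .$$

If $k\notin\mathbb N_0$ or $P=\nabla^k$, take $y=e_d/2$ and the frequencies $te_d$ with $t$ positive and odd. No $u$ satisfies $u\cdot p(te_d)=1$ for all such $t$. This follows from (F2) in the first case and from homogeneity in the second. Now apply (F1).

In the remaining cases, $m=1$ and $p$ is not constant on $\mathbb Z^d\setminus\{0\}$. Fix two nonzero lattice points with different values. The value at a distant lattice point $\xi'$ differs from that at one of them, say $\xi$. We may assume $0<|\xi|<|\xi'-\xi|$, so $\xi\notin\mathbb Z(\xi'-\xi)$. Characters separate the points of $\mathbb Z^d/\mathbb Z(\xi'-\xi)$, so some $y$ has $\psi_{\xi'}(y)=\psi_\xi(y)\ne1$. Use the coefficients $1/p(\xi)$ and $-1/p(\xi')$.

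The real or imaginary part $v_0$ of $\sum\beta_\xi\psi_\xi$ now satisfies $Pv_0(0)=Pv_0(y)=0$ and $v_0(0)\ne v_0(y)$. Let
$$f(x)=-cg(x)g(x-y),\qquad g(x)=\sum_{i=1}^d\sin^2(\pi x_i).$$
Its maximizers are $0$ and $y$, and
$$|Pv_0(z)|^2\le C\operatorname{dist}(z,\{0,y\})^2\le C\Delta_f(z).$$
Apply Lemma 11 to $v=C\varepsilon v_0$. ∎

### B.4 Ridges

**Lemma 14.** *In case (a), put $\ell=0$. In case (d), suppose that $p_\ell\not\equiv0$. In both cases,*
$$\Gamma(f,\varepsilon)\ge c\varepsilon^{-2-\frac{d-2k-2\ell-3}{\nu+\ell}} .$$

If all lower-order terms vanish in case (d), then $\ell=d$ and Theorem 10 does not need this lemma.

*Proof.* **Step 1: cancellation along lines of frequencies.** Below we choose nonzero points $(\eta,t_1),\dots,(\eta,t_J)\in\mathbb R^{d-1}\times\mathbb R$ and a small $\rho>0$, all independent of $h$. Put
$$\Xi=\{\xi\in\mathbb Z^d:|h\xi-(\eta,0)|\le\rho,\ \xi_d\text{ odd}\},\qquad\xi^{(j)}=\xi+2\lfloor t_j/(2h)\rfloor e_d .$$
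The set $\Xi$ has order $h^{-d}$ elements, and $h\xi^{(j)}$ is within $\rho+2h$ of $(\eta,t_j)$. We claim that for each $\xi\in\Xi$ there are coefficients $|\beta_j(\xi)|\le C$ with
$$\Big|\sum_j\beta_j(\xi)p(\xi^{(j)})\Big|\le Ch^{\nu+\ell-k},\qquad\Big|\sum_j\beta_j(\xi)\Big|\ge ch^\ell. \tag{8}$$

*Suppose $k\notin\mathbb N_0$.* Stack the first $\lceil\nu\rceil$ homogeneous terms into a vector $\tilde p=(p_0,\dots,p_{\lceil\nu\rceil-1})$. Choose $\eta$ to maximize the dimension of $W=\operatorname{span}\{\tilde p(\eta,t):t>0\}$.

Since $p_i(\eta,t)=t^{k-i}p_i(\eta/t,1)$, fact (F2) applies to every function $u\cdot\tilde p(\eta,t)$. By (F1), there are $t_j>0$ and $\beta_j$ with $\sum\beta_j\tilde p(\eta,t_j)=0$ and $\sum\beta_j=1$. Add points with zero coefficients until these vectors span $W$.

The matrix with columns $\tilde p(\eta,t_j)$ keeps its rank under small changes of $\eta$ and the $t_j$. The rank cannot fall by continuity, and it cannot rise by the choice of $\eta$. The projection onto its kernel is therefore continuous there.

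For small $\rho$ and $h$, we obtain coefficients $\beta_j(\xi)$ close to $\beta_j$ with $\sum_j\beta_j(\xi)\tilde p(h\xi^{(j)})=0$. By homogeneity, each of the first $\lceil\nu\rceil$ terms of $p$ cancels in the first sum of (8). The remainder is $O(h^{\nu-k})$ by (1). This proves (8) with $\ell=0$.

*Suppose $m=1$ and $p_0$ is not constant.* There are two points, with all coordinates nonzero, at which $p_0$ differs. Changing one coordinate at a time and relabeling, we find $p_0(\eta,t_1)\ne p_0(\eta,t_2)$. Set
$$\beta_1(\xi)=\frac{h^{-k}}{p(\xi^{(1)})},\qquad\beta_2(\xi)=-\frac{h^{-k}}{p(\xi^{(2)})}. \tag{9}$$
The first sum in (8) is zero. The second is close to $1/p_0(\eta,t_1)-1/p_0(\eta,t_2)\ne0$.

*Suppose case (d) holds.* Choose $p_\ell(\eta,t_1)\ne0$. Since $p_\ell$ decays at infinity, some $t_2$ gives a different value. Use (9) again, now with $k=0$. The expansion $1/p=1/p_0-p_\ell/p_0^2+O(|\xi|^{-\ell-1})$ gives (8).

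**Step 2: the test function.** For each $\xi$, multiply its coefficients by a common phase so that $\sum_j\beta_j(\xi)>0$. Define
$$U=h^{\nu+d}\sum_{\xi\in\Xi}\sum_j\beta_j(\xi)\psi_{\xi^{(j)}},\qquad f(x)=c\cos(4\pi x_d).$$
The maximizers of $f$ form the set $Z=\{x:x_d\in\{0,\frac12\}\}$, and $\Delta_f\ge c\operatorname{dist}(\cdot,Z)^2$.

The function $U$ has $O(h^{-d})$ Fourier coefficients of size $O(h^{\nu+d})$, at frequencies of order $1/h$. Thus $\|\operatorname{Re}U\|\le C$. All its frequencies have odd last coordinate, so
$$U(0)=-U(e_d/2)\ge ch^{\nu+\ell}.$$

Write $x=(x',x_d)$. For fixed $x_d$, the function $PU$ has $O(h^{1-d})$ Fourier coefficients in $x'$, each a sum of $O(1/h)$ terms. Parseval's identity gives
$$\int|\partial_dPU(x',x_d)|^2dx'\le Ch^{1-d}\big(h^{-1}h^{\nu+d}h^{-k-1}\big)^2=Ch^{2\nu+d-2k-3}.$$
On $Z$ we have $\psi_{\xi^{(j)}}=\psi_\xi$. Hence (8) gives, for $x_d\in\{0,\frac12\}$,
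$$\int|PU(x',x_d)|^2dx'\le Ch^{1-d}\big(h^{-1}h^{\nu+d}h^{\nu+\ell-k}\big)^2\le Ch^{2\nu+d-2k-3}\,h^{\nu+\ell}.$$
Integrate $\partial_dPU$ from the nearest part of $Z$ and use Minkowski's inequality. For every $z$ we obtain
$$\int|PU(x',z_d)|^2dx'\le Ch^{2\nu+d-2k-3}\big(\Delta_f(z)+h^{\nu+\ell}\big).$$
When $d=1$, the integrals over $x'$ are omitted.

Finally, let $v$ be a small constant multiple of $\operatorname{Re}U$, translated uniformly at random in $x'$. Lemma 11 applies with $\varepsilon=ch^{\nu+\ell}$ and
$$G=ch^{3+2k-d-2\nu}\ge c\varepsilon^{-2}h^{3+2k+2\ell-d},$$
which is the claimed bound. ∎
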